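# AMBER: Instance-Optimal Return Gap Bounds for Model-Based Offline Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the *return gap* in model-based offline Inverse Reinforcement Learning (IRL). The bound behind CLARE (Yue et al., 2023) charges each model error for the whole horizon, and its minimizer can have the largest possible gap even when another policy is nearly perfect. We first replace it with a two-sided bound, tight up to universal constants for every model, every profile of model errors and every stationary policy. We then give a polynomial-time algorithm, AMBER, that outputs a policy and a bound on its gap. This bound never exceeds the optimized CLARE bound. On every instance, it is also within a universal constant of the exact worst-case gap to the demonstrations of the best stationary policy. No mixing or coverage assumption is needed. The learned policy remembers one past state, and memory is essential: for stationary outputs, even a factor $|\mathcal S|^{c}$ with $c<1/2$ is NP-hard. Some constant-factor loss in the bound is also unavoidable unless P = NP.

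## 1 Introduction

Offline IRL seeks to reproduce an expert's performance from demonstrations and a fixed set of transitions. Model-based methods fit a dynamics model and match the expert inside it, while penalizing visits to places where the model may be wrong (Chang et al., 2021; Yue et al., 2023; Zeng et al., 2023). In CLARE, the amount of conservatism is set by minimizing an upper bound on the return gap (Yue et al., 2023, Theorems 4.2 and 4.3).

That bound multiplies the model error by the effective horizon, as if no error could ever be undone. The factor is necessary in some environments (Lobel & Parr, 2024). In others, it makes the learner abandon expert actions that are harmless. The exact worst-case gap avoids this problem, but optimizing it is a nonconvex problem in which both the reward and the dynamics are adversarial. This raises our central question: "Can an efficient algorithm be only as conservative as each instance requires?"

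We give a positive answer, up to a universal constant, with **a**nchored **m**odel-**b**ased **e**xpert **r**ecovery (AMBER). The main technical step is a converse to the simulation lemma. Suppose that a stationary policy stays close to the demonstrations under all plausible dynamics. We show that either it rarely meets a model error during the whole horizon, or there is a shorter window within which it both forgets its starting state and rarely meets an error. These requirements become linear once each window may use a policy that depends on its starting state.

Finally, we derive horizon-free guarantees for experts that mix and for environments of bounded diameter, and we show that three natural strengthenings of our main theorem are NP-hard.

## 2 Preliminaries

**Markov decision process.** We consider finite spaces $\mathcal S,\mathcal A$ with $|\mathcal S|\ge2$, initial distribution $\mu$, discount $\gamma\in(0,1)$, and effective horizon $H\doteq\gamma/(1-\gamma)$. The occupancy measure of a policy $\pi$ under dynamics $T$ is
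$$\rho^\pi_T(s,a)\doteq(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),$$
with state marginal $d^\pi_T$. The true dynamics $T^\star$ and reward $R$ are unknown, and $|R|\le1$. The return is $J(\pi)\doteq\mathbb E_{\rho^\pi_{T^\star}}[R]$. The set of stationary stochastic policies is $\Pi$.

**Notation.** Measures are row vectors and functions are column vectors. We write $y_+$ for the positive part, $|y|$ for the mass of $y\ge0$, and $\mathrm{sp}(f)\doteq\max f-\min f$. For a stochastic matrix $K$ with rows $K(z)$, let $\mathrm{Dob}(K)\doteq\max_{z,z'}D_{\rm TV}(K(z),K(z'))$. Applying $K$ contracts both total variation distances and spans by the factor $\mathrm{Dob}(K)$.

**Offline IRL.** The expert $\pi^E\in\Pi$ has occupancy measure $\rho^E$. The learner knows $\mu$, $\gamma$, the empirical expert distribution $\tilde\rho$ (with state marginal $\tilde d$), a model $\widehat T$, and error radii $\epsilon(s,a)\in[0,1]$ such that
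$$T^\star\in\mathcal U\doteq\big\{T:\ D_{\rm TV}\big(T(\cdot|s,a),\widehat T(\cdot|s,a)\big)\le\epsilon(s,a)\ \ \forall s,a\big\}.$$
A pair without data can be given radius one. Hats denote quantities computed under $\widehat T$, and $\eta\doteq D_{\rm TV}(\tilde\rho,\rho^E)$.

**Return gap bounds.** Theorem 4.2 of Yue et al. (2023) gives, for $\pi\in\Pi$,
$$J(\pi^E)-J(\pi)\le2B_0(\pi)+2\eta,\qquad B_0(\pi)\doteq H\,\mathbb E_{\hat\rho^\pi}[\epsilon]+D_{\rm TV}(\hat\rho^\pi,\tilde\rho).\tag{1}$$
They state it with $\epsilon$ equal to the exact model error, which our setting allows. Define
$$\Phi(\pi)\doteq\sup_{T\in\mathcal U}D_{\rm TV}(\rho^\pi_T,\tilde\rho),\qquad\Phi^*\doteq\inf_{\pi\in\Pi}\Phi(\pi).$$
Then $2\Phi(\pi)=\sup_{T\in\mathcal U,\,|R|\le1}(\tilde\rho-\rho^\pi_T)R$ is the exact worst-case gap to the demonstrated return. For every policy, the triangle inequality gives
$$J(\pi^E)-J(\pi)\le2\Phi(\pi)+2\eta.\tag{2}$$
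The proof of (1) works for all $T^\star\in\mathcal U$, all rewards, and any distribution in place of $\rho^E$. Taking that distribution to be $\tilde\rho$ shows that $\Phi$ is the smallest possible replacement for $B_0$ at this level of generality. We therefore use $\Phi^*$ as the benchmark.

## 3 AMBER: anchored model-based expert recovery

AMBER divides time into windows of geometric length. For a *scale* $\alpha\in(0,1]$, put
$$m\doteq\alpha H,\qquad\lambda\doteq\frac m{1+m},\qquad\nu_\alpha(d)\doteq\alpha\mu+(1-\alpha)d.$$
Planning takes place in the *killed model* $T_\circ(\cdot|s,a)\doteq(1-\epsilon(s,a))\widehat T(\cdot|s,a)$. Its $\lambda$-discounted flows from a distribution $\xi$ form the polytope
$$\mathcal C_\alpha(\xi)\doteq\Big\{y\ge0:\ \sum_ay(s,a)=(1-\lambda)\xi(s)+\lambda\sum_{s',a}y(s',a)T_\circ(s|s',a)\ \ \forall s\Big\}.$$
Each $y\in\mathcal C_\alpha(\xi)$ is the killed occupancy measure of its *induced policy* $\pi(a|s)\propto y(s,a)$, chosen arbitrarily at states of zero mass. This holds because the flow equations of a fixed policy have a unique solution. We score flows by
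$$\ell(y)\doteq\underbrace{|(\tilde\rho-y)_+|}_{\text{unmatched expert mass}}+\underbrace{1-|y|}_{\text{killed mass}}.$$
This loss is convex, piecewise linear and nonincreasing in each coordinate. At a given scale, AMBER performs three steps.

***(I) Anchor selection.*** An anchor is a state from which a single window can roughly reproduce the demonstrations:
$$\mathcal G\doteq\Big\{z\in\mathcal S:\ \min_{y\in\mathcal C_\alpha(\delta_z)}\ell(y)\le\tfrac13\Big\}.$$

***(II) Safe recovery.*** Starting from $v_0=0$, iterate
$$v_{i+1}(s)=(1-\lambda)\mathbf 1[s\in\mathcal G]+\lambda\max_a\min_{T\in\mathcal U}\sum_{s'}T(s'|s,a)v_i(s')\tag{3}$$
for $k=\lceil3(1+m)\rceil$ steps. Let $\pi_\perp$ be greedy with respect to $v_k$, and set $q\doteq\min_sv_k(s)$.

***(III) Joint matching.*** With $\tilde\nu\doteq\nu_\alpha(\tilde d)$, solve the linear program
$$b_\alpha\doteq\min\Big\{\ell\Big(\sum_{z\in\mathcal G}\tilde\nu(z)y_z\Big):\ y_z\in\mathcal C_\alpha(\delta_z),\ \ell(y_z)\le\tfrac13\ \ \forall z\in\mathcal G\Big\}.\tag{4}$$
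Let $\pi_z$ be the policy induced by the optimal $y_z$.

The resulting *anchored policy* keeps a memory in $\mathcal G\cup\{\perp\}$, initially $\perp$. On observing a state, it first clears the memory to $\perp$ with probability $p\doteq1-\lambda/\gamma$. If the memory is now $\perp$ and the state lies in $\mathcal G$, it stores that state. It then acts with the policy indexed by its memory.

> **Algorithm 1: AMBER**
>
> **Input:** $\mu,\gamma,\tilde\rho,\widehat T,\epsilon$.
>
> 1. Minimize $B_0$ over $\Pi$. Record the minimizer, with its value as the bound.
> 2. Minimize $\ell$ over $\mathcal C_1(\mu)$. Record the induced policy, with its value as the bound.
> 3. For $\alpha=2^{-j}$, $j=1,\dots,\lceil\log_2\frac1{1-\gamma}\rceil$, run (I)–(III). If $q>0$, record the anchored policy with bound $3b_\alpha/q$.
> 4. Return the recorded policy $\pi^{\rm out}$ with the smallest bound. Return that bound, truncated at $1$, as $B$.

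## 4 Theoretical analysis of AMBER

We first determine the worst-case gap of a fixed policy. We then show that AMBER nearly attains the best such gap, and examine how much further an efficient algorithm could go. Proofs are in Appendix A.

### 4.1 A two-sided return gap bound

Fix $\pi\in\Pi$. For $T\in\mathcal U\cup\{T_\circ\}$, let $P_T$ be its state transition matrix, and define the window kernels
$$K_T\doteq(1-\lambda)\sum_{t\ge0}\lambda^tP_T^t=\big(I+m(I-P_T)\big)^{-1},\qquad X_T(z;s,a)\doteq K_T(z,s)\pi(a|s).$$
The subscript $\circ$ refers to $T_\circ$. The probability of being killed in a window starting at $z$, and its average, are
$$\kappa(z)\doteq1-|X_\circ(z)|,\qquad\bar\kappa_\alpha(\pi)\doteq\nu_\alpha(\hat d^\pi)\,\kappa.$$
For $r\in[0,1]^{\mathcal S\times\mathcal A}$, define
$$V_r(z)\doteq\max_{T\in\mathcal U}(1-\gamma)\,\mathbb E^\pi_T\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=z\Big],\qquad\sigma(\pi)\doteq\max_r\mathrm{sp}(V_r).$$
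The quantity $H\sigma(\pi)\le H$ measures how long the starting state matters. Call $\alpha$ *suitable* for $\pi$ if
$$\min\{1,10\sigma(\pi)\}\le\alpha\le\min\{1,20\sigma(\pi)\}.$$

**Theorem 4.1.** *For every $\pi\in\Pi$ and every suitable $\alpha$,*
$$\frac1{91}\Big(D_{\rm TV}(\hat\rho^\pi,\tilde\rho)+\bar\kappa_\alpha(\pi)\Big)\ \le\ \Phi(\pi)\ \le\ D_{\rm TV}(\hat\rho^\pi,\tilde\rho)+2.2\,\bar\kappa_\alpha(\pi).$$
*Moreover, $\bar\kappa_\alpha(\pi)\le\alpha H\,\mathbb E_{\hat\rho^\pi}[\epsilon]$.*

***Remarks.*** The theorem identifies the two sources of slack in (1). An error matters only for about $H\sigma(\pi)$ steps, and several errors within such a window should be charged once. The lower bound shows that nothing else is lost relative to $\Phi$, apart from constants.

### 4.2 Attaining the best bound

Theorem 4.1 does not directly give an algorithm, since the scale depends on the policy. Our main result removes this obstacle.

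**Theorem 4.2 (Main theorem).** *On every input, AMBER returns a policy and a bound satisfying*
$$\Phi(\pi^{\rm out})\ \le\ B\ \le\ \min\Big\{\min_{\pi\in\Pi}B_0(\pi),\ C_0\,\Phi^*\Big\},$$
*where $C_0$ is a universal constant ($5000$ suffices). In particular,*
$$J(\pi^E)-J(\pi^{\rm out})\le2B+2\eta.$$
*On rational inputs, the running time is polynomial in the input length and $1/(1-\gamma)$.*

***Remarks.*** The improvement over (1) can be of order $H$, in actual return as well as in the bound. Take $H\ge2$, states $s_0,s_1$, actions $a_1,a_2$, $\mu=\delta_{s_0}$, $\widehat T\equiv\delta_{s_0}$ and $\tilde\rho=\delta_{(s_0,a_1)}$. In the true dynamics, $a_1$ leads to $s_1$ with probability $2/H$, while the model of $a_2$ is exact. Let $\epsilon$ be the exact error. The expert always plays $a_1$, which pays $1$, whereas $a_2$ pays $-1$.

Here $B_0(\pi)=1+\pi(a_1|s_0)$. Its minimizer never plays the expert's action and has return gap $2$. In contrast, $\Phi^*\le2/H$ and $\eta\le2/H$, so AMBER has gap $O(1/H)$.

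We compare with $\min_\Pi B_0$ because the closed form in Theorem 4.3 of Yue et al. (2023) is obtained by minimizing over all distributions, and need not satisfy the flow constraints. In this example, that closed form also discards the expert's action.

We next give two explicit guarantees. Let $P_E$ be the expert's true state transition matrix, and put $\tau_E\doteq\sum_{t\ge0}\gamma^{t+1}\mathrm{Dob}(P_E^t)$. Then $\tau_E\le H$, and $\tau_E\le2t$ whenever $\mathrm{Dob}(P_E^t)\le1/2$.

**Corollary 4.1.** *AMBER satisfies both of the following, without further input.*

*(a) If $\sum_a\pi^E(a|s)\epsilon(s,a)\le1/(4\tau_E)$ for all $s$, then*
$$J(\pi^E)-J(\pi^{\rm out})\le O\big(\eta+\tau_E\,\mathbb E_{\rho^E}[\epsilon]\big).$$

*(b) Suppose that $\epsilon\le\epsilon_0$ everywhere, with $\epsilon_0\in(0,1]$. Suppose also that $T^\star$ has diameter at most $\mathsf D$, meaning that each state can be reached from each other state in expected time at most $\mathsf D$. Then*
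$$J(\pi^E)-J(\pi^{\rm out})\le10\eta+40\sqrt{\mathsf D\epsilon_0}.$$

Part (a) replaces the horizon factor in the guarantee of Chang et al. (2021) by the mixing time of the expert alone. Part (b) is horizon-free even if the expert never mixes.

### 4.3 Limits of further improvement

One could ask for a stationary output, a constant close to one, or a benchmark that also uses the fact that the expert is a policy in the true environment. For the last option, suppose that an upper bound $\bar\eta$ on $\eta$ is given, and define
$$\Psi(\pi)\doteq\sup\big\{D_{\rm TV}(\rho^\pi_T,\rho^{\pi'}_T):\ T\in\mathcal U,\ \pi'\in\Pi,\ D_{\rm TV}(\rho^{\pi'}_T,\tilde\rho)\le\bar\eta\big\}.$$

**Theorem 4.3.** *There is an absolute constant $c_0>0$ such that, unless P = NP, no algorithm running in time polynomial in the input length and $1/(1-\gamma)$ can achieve any one of the following on all inputs.*

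*(a) Output $\pi\in\Pi$ with $\Phi(\pi)\le|\mathcal S|^c\,\Phi^*$, for a fixed $c\in(0,1/2)$.*

*(b) Output any policy $\pi$ and a number $B$ with $\Phi(\pi)\le B\le(1+c_0)\Phi^*$.*

*(c) Output any policy $\pi$ and a number $B$ with $\Psi(\pi)\le B\le C(\inf_\Pi\Psi+\bar\eta)$, for a fixed $C$.*

Thus, remembering a single state reduces the achievable approximation factor from polynomial to constant.

## 5 Practical implementation

**Computation.** Lines 1 and 2 of Algorithm 1 are linear programs over occupancy measures. Each scale in line 3 needs $|\mathcal S|+1$ linear programs with $O(|\mathcal S|^2|\mathcal A|)$ variables and constraints, and $O(1/(1-\gamma))$ sweeps of (3). The inner minimum in (3) moves mass up to $\epsilon(s,a)$ from the highest-valued successors to a lowest-valued state. The resulting kernels have a common denominator of polynomial length, so bit lengths grow linearly with the number of sweeps.

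**Reward learning.** Summing the flow equations gives $1-|y|=m\,y\epsilon$ on $\mathcal C_\alpha(\xi)$. Hence
$$\ell(y)=\max_{r\in[0,1]^{\mathcal S\times\mathcal A}}\ \tilde\rho\,r-y\,(r-m\epsilon).$$
Minimizing $\ell$ is therefore a conservative reward learning game with short rollouts, in which the penalty weight is $m$ instead of $H$.

## 6 Related work

**Offline IRL and imitation learning.** The closest works are CLARE (Yue et al., 2023) and MILO (Chang et al., 2021). MILO uses the same total variation radii. In its finite-horizon setting, its normalized gap is of order $H\,\mathbb E_{\rho^E}[\epsilon]$ plus an expert sampling term. Zeng et al. (2023) combine model penalties with maximum likelihood. Agrawal et al. (2026) handle uncertain dynamics through an occupancy ball of radius proportional to $\epsilon/(1-\gamma)$.

A separate line studies minimax sample complexity (Rajaraman et al., 2020; Xu et al., 2023; Foster et al., 2024). Those results exploit the sampling process and the realizability of the expert, and can be smaller than (2) on some instances. Our optimality claim concerns the information used in (1), and is not a minimax sample complexity claim.

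**Simulation and perturbation bounds.** Lobel & Parr (2024) obtain a simulation lemma that is tight in the worst case over environments. Upper bounds in terms of mixing are classical (Mitrophanov, 2005), and Corollary 4.1(a) uses such an argument. The new part of Theorem 4.1 is the converse on every instance, with arbitrary nonuniform radii. For a known reward, Zurek et al. (2025) give offline guarantees that depend only on the target policy, and show that transient states must then be covered. The hypothesis of Corollary 4.1(a) plays a similar role.

**Robust planning.** With a single known reward, rectangular uncertainty is handled by dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005). Kitamura et al. (2026) prove NP-hardness with several costs and finite rectangular transition sets. Theorem 4.3(a) gives a polynomial approximation gap for total variation balls of a common radius. We know of no earlier constant-factor algorithm for $\Phi^*$.

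**Techniques.** Linear programming for apprenticeship learning is due to Syed et al. (2008). The killed model is a soft version of the absorbing state of Kidambi et al. (2020), and short rollouts from data states follow Janner et al. (2019). Using memory to accelerate mixing is the lifting idea studied by Chen et al. (1999). The cycle estimate in Appendix A.5 is of the kind used by Mathieu (2006).

## 7 Conclusion

This paper sharpens the return gap bound of CLARE to one that is tight on every instance, and attains its optimum up to a universal constant in polynomial time. The results concern finite spaces and total variation radii, and we have not optimized the constant. We leave open whether an efficient algorithm can also compete with all history-dependent policies.

## References

- R. Agrawal, R. Jain, A. Nayyar. When dynamics shift, robust task inference wins: Offline imitation learning with behavior foundation models revisited. arXiv:2605.17017, 2026.
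- J. Chang, M. Uehara, D. Sreenivas, R. Kidambi, W. Sun. Mitigating covariate shift in imitation learning via offline data without great coverage. arXiv:2106.03207, 2021.
- F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- M. Chlebík, J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 2006.
- S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 1980.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
- G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- M. Janner, J. Fu, M. Zhang, S. Levine. When to trust your model: Model-based policy optimization. *NeurIPS*, 2019.
- S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. *FOCS*, 2001.
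- R. Kidambi, A. Rajeswaran, P. Netrapalli, T. Joachims. MOReL: Model-based offline reinforcement learning. *NeurIPS*, 2020.
- T. Kitamura, A. Ghosh, A. Ayoub, T. Chu, C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.
- S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- P. Mathieu. Carne–Varopoulos bounds for centered random walks. *Annals of Probability*, 2006.
- A. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 2005.
- A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
- N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- U. Syed, M. Bowling, R. Schapire. Apprenticeship learning using linear programming. *ICML*, 2008.
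- T. Xu, Z. Li, Y. Yu, Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. *UAI*, 2023.
- S. Yue, G. Wang, W. Shao, Z. Zhang, S. Lin, J. Ren, J. Zhang. CLARE: Conservative model-based reward learning for offline inverse reinforcement learning. *ICLR*, 2023.
- S. Zeng, C. Li, A. Garcia, M. Hong. When demonstrations meet generative world models: A maximum likelihood framework for offline inverse reinforcement learning. arXiv:2302.07457, 2023.
- M. Zurek, G. Zamir, Y. Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

## A Proofs

We use two standard facts about compact $(s,a)$-rectangular sets such as $\mathcal U$ (Iyengar, 2005; Nilim & El Ghaoui, 2005). For a fixed stationary policy and reward, the extremal discounted value solves the robust Bellman equation, and one kernel attains it at all states. Also, the fixed point of the max–min Bellman operator dominates the worst-case value of every stationary policy.

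### A.1 Auxiliary lemmas

**Lemma A.1.** *Fix $\pi\in\Pi$ and a scale $\alpha$. Let $e(s)\doteq\sum_a\pi(a|s)\epsilon(s,a)$ and $T,T'\in\mathcal U\cup\{T_\circ\}$.*

1. *If $T\in\mathcal U$, then $\rho^\pi_T=\nu_\alpha(d^\pi_T)X_T$.*
2. *If $f+H(I-P_T)f\ge g$, then $f\ge K_T(\alpha g+(1-\alpha)f)$. Equality in the hypothesis gives equality in the conclusion.*
3. *$X_T-X_{T'}=mK_{T'}(P_T-P_{T'})X_T$, and likewise with $K$ in place of $X$.*
4. *$\kappa=mK_\circ e$ and $X_\circ\le\widehat X$. For $T\in\mathcal U$, we have $|(X_\circ(z)-X_T(z))_+|\le\kappa(z)$.*

*Proof.* The flow equation for $d=d^\pi_T$ is $d+Hd(I-P_T)=\mu$. Multiplying by $\alpha$ and adding $(1-\alpha)d$ gives $dK_T^{-1}=\nu_\alpha(d)$, which proves part 1. The same operation proves part 2, since $K_T\ge0$. Part 3 is the identity $K_T-K_{T'}=K_{T'}(K_{T'}^{-1}-K_T^{-1})K_T$.

For part 4, the first two claims follow from $K_\circ^{-1}\mathbf 1=\mathbf 1+me$ and $P_\circ\le\widehat P$. Row $s$ of $(P_\circ-P_T)_+\le(\widehat P-P_T)_+$ has mass at most $e(s)$. By part 3, $X_\circ-X_T\le mK_\circ(P_\circ-P_T)_+X_T$. Row $z$ of the right side is nonnegative and has mass at most $mK_\circ e(z)=\kappa(z)$. ∎

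Call $y\ge0$ a *proxy* for a distribution $x$ if $|(y-x)_+|\le1-|y|$. This relation is preserved by mixtures, and $0$ is a proxy for every distribution. By Lemma A.1(4), $X_\circ(z)$ is a proxy for $X_T(z)$ for every $T\in\mathcal U$.

**Lemma A.2.** *Let $x$ be a distribution on $\mathcal S\times\mathcal A$.*

1. *If $y$ is a proxy for $x$, then $D_{\rm TV}(x,\tilde\rho)\le\ell(y)$.*
2. *If $0\le y\le x$, then $\ell(y)\le D_{\rm TV}(x,\tilde\rho)+2(1-|y|)$.*

*Proof.* We have $D_{\rm TV}(x,\tilde\rho)=|(\tilde\rho-x)_+|$. Part 1 follows from $(\tilde\rho-x)_+\le(\tilde\rho-y)_++(y-x)_+$. Part 2 follows from $(\tilde\rho-y)_+\le(\tilde\rho-x)_++(x-y)$. ∎

### A.2 Proof of Theorem 4.1

Write $\phi=\Phi(\pi)$, $\sigma=\sigma(\pi)$, $\hat\rho=\hat\rho^\pi$, $\hat\nu=\nu_\alpha(\hat d^\pi)$, $\bar\kappa=\hat\nu\kappa$ and $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$. The robust Bellman equation gives
$$V_r+H(I-P_T)V_r\ge r_\pi\qquad\text{for all }T\in\mathcal U,\tag{5}$$
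with equality for some $T_r\in\mathcal U$. It follows that
$$\mu V_r=\max_{T\in\mathcal U}\rho^\pi_Tr\le\tilde\rho r+\phi.\tag{6}$$
Take $r$ to be the indicator of one state in $(1-\gamma)r_\pi=V_r-\gamma P_{T_r}V_r$. Comparing spans yields
$$\sigma\ge(1-\gamma)/2.\tag{7}$$

The following lemma is the core of the analysis.

**Lemma A.3.** *Suppose that $\phi\le1/90$ and $\alpha$ is suitable.*

1. *If $\alpha<1$, then $D_{\rm TV}(X_T(z),\tilde\rho)\le1/9$ for all $z$ and all $T\in\mathcal U$.*
2. *$\bar\kappa\le52\phi$.*

*Proof.* By (5) and Lemma A.1(2),
$$\alpha X_T(z)r\le V_r(z)-(1-\alpha)K_T(z)V_r\le\sigma+\alpha\min V_r.$$
By (6), $\min V_r\le\tilde\rho r+\phi$. Maximizing over $r$ gives $D_{\rm TV}(X_T(z),\tilde\rho)\le\phi+\sigma/\alpha$. If $\alpha<1$, suitability implies $\alpha\ge10\sigma$. This proves part 1.

For part 2, choose $r$ with $\mathrm{sp}(V_r)=\sigma$. Put $V=V_r$, $V'=V_{1-r}$, and
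$$F\doteq V+V'-\mathbf 1,\qquad\Delta\doteq\max V+\max V'-1,\qquad G\doteq\Delta\mathbf 1-F.$$
By (6), $\mu F\le2\phi$. Since $G=(\max V-V)+(\max V'-V')$, we have $G\ge0$ and $\max G\ge\sigma$.

The kernel that follows $T_\circ$ and sends all killed mass to a maximizer of $V$ belongs to $\mathcal U$. For this kernel, (5) reads
$$V+H(I-P_\circ)V\ge r_\pi+H(\max V)e.$$
Add the corresponding inequality for $V'$ and use $(I-P_\circ)\mathbf 1=e$. This gives $F+H(I-P_\circ)F\ge H\Delta e$. By parts 2 and 4 of Lemma A.1,
$$F\ge\Delta\kappa+(1-\alpha)K_\circ F.\tag{8}$$
Adding the two instances of (5) at $T=\widehat T$ instead gives $F+H(I-\widehat P)F\ge0$, and hence
$$F\ge(1-\alpha)\widehat KF.\tag{9}$$

By Lemma A.1(1), $\hat\nu F=\alpha\mu F+(1-\alpha)\hat\nu\widehat KF$. By Lemma A.1(3),
$$\hat\nu(\widehat K-K_\circ)=\xi\widehat K,\qquad\text{where }\ \xi\doteq m\hat\nu K_\circ(\widehat P-P_\circ)\ge0\ \text{ has mass }\bar\kappa.$$
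Multiplying (8) by $\hat\nu$ and using these two identities, we obtain
$$2\alpha\phi\ \ge\ \alpha\mu F\ \ge\ \xi g\ \ge\ \bar\kappa\min g,\qquad g\doteq\Delta\mathbf 1-(1-\alpha)\widehat KF.\tag{10}$$

It remains to bound $g$ from below. By (9), $g\ge G$. If $\alpha=1$, then $g$ is constant. Otherwise, part 1 gives $\mathrm{Dob}(\widehat K)\le2/9$. In both cases,
$$\mathrm{sp}(g)\le\tfrac29\mathrm{sp}(F)=\tfrac29\mathrm{sp}(G)\le\tfrac29\max G.$$
Therefore $\min g\ge\frac79\max G\ge\frac79\sigma$. Since $\alpha\le20\sigma$, (10) yields $\bar\kappa\le\frac{360}7\phi\le52\phi$. ∎

**Lower bound.** If $\phi\le1/90$, Lemma A.3 gives $\bar\kappa\le52\phi$. Otherwise, $\bar\kappa\le1<90\phi$. Also $D_{\rm TV}(\hat\rho,\tilde\rho)\le\phi$, because $\widehat T\in\mathcal U$. Adding the two estimates proves the lower bound.

**Upper bound.** For $T\in\mathcal U$, Lemma A.1 gives
$$D_{\rm TV}(\hat\nu X_T,\hat\rho)\le|\hat\rho-\hat\nu X_\circ|+|(\hat\nu X_\circ-\hat\nu X_T)_+|\le2\bar\kappa.$$
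Fix $r$ and put $f(s,a)=\alpha r(s,a)+(1-\alpha)V_r(s)$. The equality case of Lemma A.1(2) says that $V_r=X_{T_r}f$. Multiplying by $\hat\nu$ and subtracting $\hat\rho f$ gives
$$\alpha(\mu V_r-\hat\rho r)=(\hat\nu X_{T_r}-\hat\rho)f\le2\bar\kappa\big(\alpha+(1-\alpha)\sigma\big)\le2.2\,\alpha\bar\kappa.$$
The last step holds because $\alpha=1$ or $\alpha\ge10\sigma$. Maximizing over $r$ shows that $\sup_{T\in\mathcal U}D_{\rm TV}(\rho^\pi_T,\hat\rho)\le2.2\bar\kappa$. The triangle inequality gives the upper bound.

Finally, $\bar\kappa=m\hat\nu K_\circ e\le m\hat\nu\widehat Ke=\alpha H\,\mathbb E_{\hat\rho}[\epsilon]$. ∎

### A.3 Proof of Theorem 4.2

The running time was established in Section 5, and line 1 ensures that $B\le\min_\Pi B_0$. The next two lemmas prove the remaining inequalities.

**Lemma A.4.** *Every recorded bound is at least the value of $\Phi$ at its policy.*

*Proof.* For line 1, Lemma A.1(3) with $\alpha=1$ gives $D_{\rm TV}(\rho^\pi_T,\hat\rho^\pi)\le H\mathbb E_{\hat\rho^\pi}[\epsilon]$, so $\Phi\le B_0$. For line 2, apply Lemma A.2(1) to the proxy $\mu X_\circ$.

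Now consider an anchored policy from line 3, and fix $T\in\mathcal U$. Let $\rho$ be its occupancy measure, with state marginal $d$. Let $Z(z)$ be its normalized $\lambda$-discounted occupancy measure when it starts at $z$ with empty memory and clearing is disabled.

*Window decomposition.* A window starts at time $0$, and at each later time when the clearing coin succeeds. The coin is independent of the current state. The normalized discounted measure of window starts is therefore
$$(1-\gamma)\mu+p\big(d-(1-\gamma)\mu\big)=(1-\lambda)\nu_\alpha(d).$$
Here we used $p=(1-\lambda)(1-\alpha)$ and $(1-p)(1-\gamma)=(1-\lambda)\alpha$. Step $t$ of a window has relative weight $\gamma^t(1-p)^t=\lambda^t$. Summing over windows gives $\rho=\nu_\alpha(d)Z$, so
$$\rho-\tilde\rho=(\tilde\nu Z-\tilde\rho)+(1-\alpha)(d-\tilde d)Z.\tag{11}$$

*The first term.* For $z\in\mathcal G$, the flow $y_z$ is a proxy for $Z(z)$. For other states, use the proxy $0$. Lemma A.2(1) gives
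$$D_{\rm TV}(\tilde\nu Z,\tilde\rho)\le b_\alpha,\qquad D_{\rm TV}(Z(z),\tilde\rho)\le\tfrac13\quad(z\in\mathcal G).$$

*The second term.* The iterates in (3) increase, so $v_k\le(1-\lambda)\mathbf 1_{\mathcal G}+\lambda P_T^{\pi_\perp}v_k$. Let $t_{\mathcal G}\ge0$ be the hitting time of $\mathcal G$ under $\pi_\perp$ and $T$. For every $z$,
$$q\le v_k(z)\le K_T^{\pi_\perp}(z)\mathbf 1_{\mathcal G}\le\mathbb E_z[\lambda^{t_{\mathcal G}}].$$
By the strong Markov property,
$$Z(z)\ge\sum_{z'\in\mathcal G}\mathbb E_z\big[\lambda^{t_{\mathcal G}};\,s_{t_{\mathcal G}}=z'\big]\,Z(z').$$
Thus $Z(z)=qx_z+(1-q)x'_z$ for distributions $x_z,x'_z$ with $D_{\rm TV}(x_z,\tilde\rho)\le1/3$. It follows that $\mathrm{Dob}(Z)\le\frac23q+1-q=1-q/3$.

Substituting into (11) gives $D_{\rm TV}(\rho,\tilde\rho)\le b_\alpha+(1-q/3)D_{\rm TV}(\rho,\tilde\rho)$. Hence $D_{\rm TV}(\rho,\tilde\rho)\le3b_\alpha/q$. ∎

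**Lemma A.5.** *$B\le5000\,\Phi(\pi)$ for every $\pi\in\Pi$.*

*Proof.* Use the notation of Appendix A.2. Since $B\le1$, we may assume that $\phi<1/5000$.

Some $\alpha=2^{-j}$ with $j\ge0$ is suitable: take $1$ if $10\sigma\ge1$, and otherwise take the power of two in $[10\sigma,20\sigma)$. By (7), $\alpha\ge1-\gamma$, so the algorithm examines this scale. Lemma A.3 gives $\bar\kappa\le52\phi$.

If $\alpha=1$, then $\mu X_\circ\le\hat\rho$ is feasible in line 2. Lemma A.2(2) gives $B\le105\phi$.

Suppose now that $\alpha\le1/2$, and let $\mathcal G_0\doteq\{z:\kappa(z)\le1/9\}$. For $z\in\mathcal G_0$, Lemmas A.2(2) and A.3(1) give $\ell(X_\circ(z))\le\frac19+\frac29=\frac13$. Thus $\mathcal G_0\subseteq\mathcal G$, and (4) has a feasible point with $y_z=X_\circ(z)$ on $\mathcal G_0$. Its mixture $\sum_z\tilde\nu(z)y_z$ dominates
$$y^0\doteq\sum_{z\in\mathcal G_0}\min\{\tilde\nu(z),\hat\nu(z)\}X_\circ(z)\ \le\ \hat\nu\widehat X=\hat\rho.$$
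We have $D_{\rm TV}(\tilde\nu,\hat\nu)\le\phi$, and $\mathbf 1_{\mathcal G_0}(1-\kappa)\ge1-9\kappa$ pointwise. Therefore
$$|y^0|\ge1-9\bar\kappa-\phi\ge1-469\phi.$$
Monotonicity of $\ell$ and Lemma A.2(2) yield $b_\alpha\le\ell(y^0)\le939\phi$.

Next we bound $q$. Since $\tilde\nu(\mathcal G)\ge|y^0|$ and $\tilde\nu\ge\tilde d/2$, we have $\tilde d(\mathcal S\setminus\mathcal G)\le938\phi<0.188$. By Lemma A.3(1), the policy $\pi$ satisfies
$$K_T(z)\mathbf 1_{\mathcal G}\ge1-0.188-\tfrac19>0.7\qquad\text{for all }z\text{ and all }T\in\mathcal U.$$
The fixed point of (3) is therefore at least $0.7$ everywhere. The iterate $v_k$ is within $\lambda^k\le\exp(-3)<0.05$ of it, so $q\ge0.65$. We conclude that $B\le3\cdot939\phi/0.65\le5000\phi$. ∎

### A.4 Proof of Corollary 4.1

**Part (a).** Take $\pi=\pi^E$ and $T\in\mathcal U$. Let $d$ and $d^E$ be its state occupancy measures under $T$ and $T^\star$. The flow equations give
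$$d-d^E=d(P_T-P_E)\sum_{t\ge0}\gamma^{t+1}P_E^t.$$
The rows of $P_T$ and $P_E$ at $s$ are within $2e(s)$ in total variation. Writing $x=D_{\rm TV}(d,d^E)$, we obtain
$$x\le2\tau_E\,de\le2\tau_E\big(d^Ee+x\max e\big)\le2\tau_E\,d^Ee+x/2.$$
Hence $\Phi^*\le\Phi(\pi^E)\le\eta+4\tau_E\mathbb E_{\rho^E}[\epsilon]$, and Theorem 4.2 applies.

**Part (b).** Let $m_0=\sqrt{\mathsf D/\epsilon_0}\ge1$. If $H\le m_0$, then Lemma A.1(3) gives
$$B\le B_0(\pi^E)\le\eta+2H\epsilon_0\le\eta+2\sqrt{\mathsf D\epsilon_0}.$$

Otherwise, line 3 examines a scale with $m\in(m_0/2,m_0]$, because its smallest $m$ is below $1$. From any state $z$, consider the policy that draws $z'\sim\nu_\alpha(d^E)$, travels to $z'$ in expected time at most $\mathsf D$, and then follows $\pi^E$. Since $\lambda^t\ge1-t/m$, Lemma A.1(1) shows that its $\lambda$-discounted occupancy measure under $T^\star$ dominates $(1-\mathsf D/m)\rho^E$. This measure is thus within $\eta+\mathsf D/m$ of $\tilde\rho$.

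The measure satisfies the flow equations, so it equals $X_{T^\star}(z)$ for some stationary policy. For that policy, Lemma A.1 gives $D_{\rm TV}(\widehat X(z),X_{T^\star}(z))\le m\epsilon_0$ and $\kappa(z)\le m\epsilon_0$. By Lemma A.2(2),
$$\ell(X_\circ(z))\le\eta+\mathsf D/m+3m\epsilon_0\le b\doteq\eta+5\sqrt{\mathsf D\epsilon_0}.$$
If $b>1/3$, then $B\le1<3b$. If $b\le1/3$, then $\mathcal G=\mathcal S$, $q=1-\lambda^k\ge0.95$, and $b_\alpha\le b$ by convexity. In all cases $B\le4b$, and the claim follows from Theorem 4.2. ∎

### A.5 Proof of Theorem 4.3

**Part (a).** Given a digraph and distinct vertices $u_1,v_1,u_2,v_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$ (Fortune et al., 1980). Delete every vertex that reaches neither $v_1$ nor $v_2$. If a terminal is deleted, the answer is no. Otherwise, let $n$ be the number of remaining vertices.

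*Construction.* Take $L\ge1250n$ copies of the graph, at levels $1,\dots,L$. Add a state $z_0$ at level $0$ and a state $z_1$ at level $L+1$. With superscripts indicating copies, add the arcs
$$z_0\to u_1^1,\quad v_1^i\to u_1^{i+1},\quad v_1^L\to z_1,\qquad z_1\to u_2^L,\quad v_2^{i+1}\to u_2^i,\quad v_2^1\to z_0.$$
There are $N=nL+2$ states. In $\widehat T$, each action either follows an arc deterministically or stays in place, and one staying action is designated. Let $\mu$ be uniform on $\{z_0,z_1\}$, and let $\tilde\rho$ be $\mu$ paired with the designated action. Set
$$\epsilon\equiv(25/L)^2,\qquad1-\gamma=\epsilon/(100N).$$
Note that $\epsilon N\le1250n/L\le1$.

*Yes instances.* The disjoint paths join into a simple cycle through $z_0$ and $z_1$. At these two states, let the policy follow the cycle with probability $\theta=\sqrt{\epsilon/N}$ and otherwise play the designated action. At other states, it follows the cycle, or a shortest path to it.

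For any $T\in\mathcal U$, its state occupancy measure satisfies
$$d(I-\widehat P)=(1-\gamma)(\mu-dP_T)+d(P_T-\widehat P).$$
Hence $|d(I-\widehat P)f|\le2\epsilon\,\mathrm{sp}(f)$ for every $f$. First let $f\le N$ be the number of model steps needed to reach $\{z_0,z_1\}$. This shows that the mass $w$ outside $\{z_0,z_1\}$ is at most $(\theta+2\epsilon)N$. Next let $f$ indicate that the first of these two states reached in the model is $z_1$. This gives $|d(z_0)-d(z_1)|\le2\epsilon/\theta$. Consequently,
$$D_{\rm TV}(\rho^\pi_T,\tilde\rho)=\sum_{i=0,1}\big(\tfrac12-(1-\theta)d(z_i)\big)_+\le w+\frac{2\epsilon}\theta+\theta\le6\sqrt{\epsilon N}.$$
Thus $\Phi^*\le150\sqrt{2n/L}$.

*No instances.* A simple cycle that meets three consecutive levels crosses the middle one in both directions, which yields the two disjoint paths. So every simple cycle lies within two adjacent levels.

Let $T_1=(1-\epsilon)\widehat T+\epsilon\delta_{z_1}\in\mathcal U$. We claim that every $\pi\in\Pi$ satisfies
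$$\max\big\{D_{\rm TV}(\hat\rho^\pi,\tilde\rho),\,D_{\rm TV}(\rho^\pi_{T_1},\tilde\rho)\big\}>0.1.\tag{12}$$
Suppose not. Use the scale at which $\lambda=\gamma(1-\epsilon)$, so that $m\le1/\epsilon$. Put $h=\widehat K\mathbf 1_{z_1}\in[0,1]^{\mathcal S}$. The flow equation under $T_1$ gives
$$0.6\ge d^\pi_{T_1}(z_1)=\frac{(1-\gamma)\mu h+\gamma\epsilon\,h(z_1)}{1-\gamma+\gamma\epsilon}\ge h(z_1)-0.01.$$
Let $\hat d=\hat d^\pi$ and $Q(u,v)=\hat d(u)\widehat P(u,v)$, and define
$$\mathcal E_Q(f,h)\doteq\sum_{u,v}Q(u,v)f(u)\big(h(u)-h(v)\big)=\frac1m\sum_u\hat d(u)f(u)\big(\mathbf 1_{z_1}(u)-h(u)\big).$$
Take $f$ to be the level divided by $L+1$. We have $\hat d(z_1)\ge0.4$, and the mass outside $\{z_0,z_1\}$ is at most $0.1$. Therefore
$$m\mathcal E_Q(f,h)\ge0.4\cdot0.39-0.1=0.056,\qquad m\mathcal E_Q(h,h)\le\tfrac14.$$

The net outflow of $Q$ is $(1-\gamma)(\mu-\hat d\widehat P)$. So $Q$ decomposes into simple cycles, together with simple paths of total weight at most $1-\gamma$. Let $Q'$ be the sum of the cycles. Then $|Q-Q'|\le N(1-\gamma)\le0.01/m$, which gives
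$$m\mathcal E_{Q'}(f,h)\ge0.046,\qquad m\mathcal E_{Q'}(h,h)\le0.26.$$
On each cycle, the increments of $h$ sum to zero and $f$ varies by at most $1/L$. Also, $\sum Q'(u,v)(h(u)-h(v))^2=2\mathcal E_{Q'}(h,h)$, because $Q'$ is a circulation. By Cauchy–Schwarz and $|Q'|\le1$,
$$m\mathcal E_{Q'}(f,h)\le\frac mL\sum_{u,v}Q'(u,v)|h(u)-h(v)|\le\frac mL\sqrt{2\mathcal E_{Q'}(h,h)}\le\frac{\sqrt m}L\le0.04.$$
This contradiction proves (12).

*Conclusion.* Choose $L>(3000n)^{2/(1-2c)}$, polynomial in $n$. Then $N^c\Phi^*<0.1$ on yes instances. Evaluating the two occupancy measures in (12) for the algorithm's output decides the disjoint paths problem in polynomial time.

**Part (b).** For some absolute $c'>0$, it is NP-hard to estimate the independence number $\mathrm{ind}(\Gamma)$ of a 3-regular graph $\Gamma$ within a factor $1+c'$ (Chlebík & Chlebíková, 2006). Let $\Gamma$ have $n$ vertices, and hence $3n/2$ edges.

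Use one action and $\gamma=1/2$. The states are the edges, the vertices, and two further states $g,o$. The initial state is a uniform edge. In $\widehat T$, an edge moves to a uniform endpoint, with radius $1/2$. All other states are absorbing, with radius $0$. The target puts mass $1/(3n)$ on each edge, $1/(6n)$ on each vertex, and $1/3$ on $g$.

We have $\Phi^*=\max_{Y\subseteq\mathcal S}\max_{T\in\mathcal U}(\tilde\rho(Y)-\rho_T(Y))$. Edges and $o$ can be omitted from $Y$, since their occupancy is always at least their target mass. Let $W$ be the set of vertices in $Y$, and $E(W)$ the set of edges inside $W$.

Each edge of $E(W)$ sends at least half its mass to $W$, so $\rho_T(Y)\ge|E(W)|/(6n)$. Equality holds if every edge touching $W$ redirects the mass of one endpoint in $W$ to $o$. Therefore
$$\Phi^*=\frac13+\frac{\max_W\big(|W|-|E(W)|\big)}{6n}=\frac13+\frac{\mathrm{ind}(\Gamma)}{6n}.$$
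There is only one policy, so $\Phi^*\le B\le(1+c_0)\Phi^*$. This determines $\mathrm{ind}(\Gamma)\ge n/4$ to within $3c_0n$, which is NP-hard for a sufficiently small $c_0$.

**Part (c).** For every sufficiently large constant $k$, it is NP-hard to distinguish $k$-colorable graphs from graphs whose independent sets contain at most a fraction $\iota=k^{-(\log k)/25}$ of the vertices (Khot, 2001). Deleting isolated vertices preserves both cases. Let $n$ be the number of remaining vertices.

The states are the ordered adjacent pairs $(u,v)$, the vertices, a goal $g$, and an absorbing trap $o$. Set $\mu(u,v)=1/(n\deg u)$. In $\widehat T$, actions $1$ and $2$ lead from $(u,v)$ to $u$ and $v$ respectively. From a vertex or from $g$, they lead to $g$ and $o$ respectively. Action $1$ at a vertex has radius $1$, and all other radii are $0$. Let $\tilde\rho=\delta_{(g,1)}$ and $\bar\eta=1-\gamma^2$, with a rational constant $\gamma$ such that $\bar\eta\le\min\{\iota,1/2\}$.

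The goal cannot be reached before time $2$. So a pair $(T,\pi')$ is admissible in the definition of $\Psi$ exactly when it occupies $(g,1)$ almost surely from time $2$ on. This forces $W_T\doteq\{u:T(g|u,1)<1\}$ to be an independent set.

Suppose that all independent sets are small. The policy that always plays action $1$ is at a uniform vertex at time $1$. It therefore puts mass at least $\gamma^2(1-\iota)$ on $(g,1)$ under every admissible $T$. Hence $\inf_\Pi\Psi\le\bar\eta+\iota$, and $B\le3C\iota$.

Suppose instead that the graph is $k$-colorable. For any policy, the law of the state at time $1$ does not depend on $T$, and it gives some color class probability at least $1/k$. Let $T$ send that class to $o$ and agree with $\widehat T$ elsewhere. A stationary expert can avoid the class, so $T$ is admissible. Thus $B\ge\Psi(\pi)\ge\gamma^2/k\ge1/(2k)$.

For large $k$ we have $3C\iota<1/(2k)$, so $B$ distinguishes the two cases. ∎
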